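# A Universal Strong Law for Nearest Neighbor Conditional Estimation in Harris Recurrent Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimator of the transition distribution of a Harris recurrent Markov chain in $\mathbb R^K$ that uses the first $m$ visits to a ball of radius $r_m$. No continuity, mixing or regular recurrence is assumed. For nonincreasing $r_m\to0$, the estimator is strongly consistent in the weak topology, at almost every point and for every chain with locally finite invariant measure, if and only if the number of dyadic scales taken by $r_m$ on $2^j\le m<2^{j+1}$ is bounded in $j$. For such chains and radii, a local first moment suffices for conditional expectations, and we determine when the conditional distribution function converges uniformly. These results extend to the ordinary $k$ nearest neighbor estimator with a suitable data dependent $k$. If local finiteness is dropped, no estimator is consistent for all Harris recurrent chains.

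**Key Words:** Conditional Distribution, Nonparametric Estimation, Null Recurrence, Strong Law of Large Numbers, Universal Consistency.

## 1 Introduction

The subject of this paper is the estimation of the law of $X_n$ given $X_{n-1}=x$ from one trajectory of a Harris recurrent Markov chain (HRMC) with values in $E\subseteq\mathbb R^K$. The chain need not have a stationary distribution. We ask what can be estimated when the transition kernel is only measurable.

Yakowitz (1993) estimated the autoregression function by averaging the successors of the first $m$ visits to a small ball around $x$. Sancetta (2007) applied this device to the whole conditional distribution. His main result, Theorem 9, asserts almost sure uniform convergence of the estimated distribution function for an aperiodic HRMC whose transition distribution function is continuous in $x$. His Remark 6 adds that, without continuity, the result remains true for almost every $x$ under the invariant measure $\pi$. However, the supporting argument applies the ergodic theorem to a fixed ball, whereas the ball changes with $m$. It also takes $\pi$ to be finite on balls. We show that the remark is false in general, and we find the conditions under which it is true.

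Other work on recurrent time series relies on smoothness. Karlsen and Tjøstheim (2001) and Gao et al. (2015) study kernel estimators for smooth models under $\beta$-null recurrence. Guerre (2004) and Delattre and Gaïffas (2011) obtain random rates, governed by the local smoothness of the regression function. Bertail et al. (2024) allow a general HRMC with a one step minorization, but require a continuous monotone regression function.

For independent data, smoothness can be dispensed with at almost every point (Devroye, 1981, Kozek et al., 1998). The closest result to ours is that of Walk (2008), who proves such a strong law for nearest neighbors under a first moment alone. Almost everywhere results for dependent data use mixing conditions (e.g. Irle, 1997), and no regression estimator is consistent for all stationary ergodic processes (Nobel, 1999). To our knowledge, a strong law like Walk's was not available even for the class of positive recurrent HRMC.

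Theorem 10 provides one for every HRMC with locally finite $\pi$, under a condition on the radii that allows any polynomial decay. It removes continuity and aperiodicity, and it needs a first moment where Sancetta's Corollary 17 needs a moment of order $p>1$. It also gives a necessary and sufficient condition for uniform convergence of the distribution function. If points have petite neighborhoods, the radii may be arbitrary for bounded functions. This last case contains Sancetta's theorem for closed $E$ at almost every $x$ (Proposition 12), and "almost every" cannot be improved even under his hypotheses (Example 13). Theorem 14 shows that, among nonincreasing radii, our condition is necessary. Theorem 15 shows that no estimator can do without local finiteness.

Section 2 states these results. Section 3 applies them to samples of fixed size and to conditional minimum estimators, and Section 4 discusses their limits. All proofs are in the Appendix. We begin with two examples.

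### 1.1 Common Models Have Discontinuous Transition Distributions

**Example 1** *Let $X_n=h(X_{n-1})+v(X_{n-1})Z_n$, where $h$ and $v>0$ are Borel functions and $(Z_n)$ is iid with a continuous distribution. Threshold models have this form. A jump of $h$ or $v$ generally produces a jump of the transition distribution function in $x$.*

**Example 2** *Write a second order model as the chain $X_n=(Y_n,Y_{n-1})$. Then*
$$\Pr(X_n\le s|X_{n-1}=x)=\Pr(Y_n\le s_1|X_{n-1}=x)\,I\{x_1\le s_2\},$$
*which is discontinuous in $x$ however smooth the model. The second marginal has an atom that moves with $x$. Rejections produce the same effect in a Metropolis chain.*

## 2 Conditional Estimation without Continuity

Let $E$ be a Borel subset of $\mathbb R^K$, and regard measures on $E$ as measures on $\mathbb R^K$. The transition kernel is $P$, with $Pf(x):=\int f(y)P(x,dy)$ and $P(s|x):=P(x,\{y:y\le s\})$, the inequality being coordinatewise. The set $E_0$ consists of the points of $E$ all of whose neighborhoods have positive $\pi$ measure, so $\pi(E\setminus E_0)=0$. We call $h\ge0$ *locally integrable* if $\pi$-almost every point has a neighborhood $U$ with $\int_Uh\,d\pi<\infty$.

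### 2.1 The Estimator

Let $B(x,r)$ be the closed Euclidean ball, and let $T_B(i)$ be the $i$-th positive time at which the chain is in $B$. Given radii $r_m>0$, put $B_m:=B(x,r_m)$. The estimator of Yakowitz and Sancetta is the probability measure $\hat P_m(x,\cdot)$ defined by
$$\hat P_mf(x):=\frac1m\sum_{i=1}^mf\big(X_{T_{B_m}(i)+1}\big).$$
Its distribution function is $\hat P_m(s|x)$. By recurrence, it is a.s. well defined for each $x\in E_0$.

### 2.2 Consistency at Almost Every Point

**Condition 3** *$X=(X_n)_{n\ge0}$ is a Markov chain on $E$ with a nonzero sigma finite invariant measure $\pi$. From every starting point, it visits every set of positive $\pi$ measure infinitely often a.s.*

**Condition 4** *$\pi$ is locally finite: $\pi$-almost every point has a neighborhood of finite $\pi$ measure.*

**Remark 5** *Periodic chains are allowed. Condition 4 holds for every positive recurrent chain, and for every null recurrent chain whose invariant measure is finite on bounded sets.*

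**Condition 6** *The radii are nonincreasing, $r_m\to0$, and $\sup_jD_j<\infty$, where*
$$D_j:=\#\big\{\lfloor\log_2r_m\rfloor:\ 2^j\le m<2^{j+1}\big\}.$$

**Remark 7** *Condition 6 holds for $r_m=cm^{-\gamma}$ with any $c,\gamma>0$. More generally, it holds if $r_m\downarrow0$ and $r_m/r_{2m}$ is bounded. It fails for $r_m=\exp\{-(\ln m)^p\}$ with $p>1$.*

The next condition trades the restriction on the radii for one on the chain. A set $A$ is *petite* if there are a probability sequence $(a_n)$ and a nonzero measure $\psi$ such that $\sum_na_nP^n(z,\cdot)\ge\psi$ for all $z\in A$.

**Condition 8** *$r_m\to0$, and $\pi$-almost every point has an open neighborhood $U$ such that $U\cap E_0$ is petite.*

**Definition 9** *A coordinate hyperplane is a set $H=\{y:y_k=u\}$. The size of the largest moving atom at $x$ is*
$$\alpha(x):=\sup\{P(x,H):\ H\text{ is a coordinate hyperplane with }\pi(H)=0\}.$$

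**Theorem 10** *Suppose Condition 3 holds, let $f$ be a real Borel function, and assume one of the following:*

*(a) Conditions 4 and 6 hold, and $P|f|$ is locally integrable;*

*(b) Condition 8 holds, and $f$ is bounded.*

*Then, for $\pi$-almost every $x$ and every initial distribution, almost surely:*

*i. $\hat P_mf(x)\to Pf(x)$;*

*ii. $\hat P_m(x,\cdot)$ converges weakly to $P(x,\cdot)$;*

*iii. $d_m(x):=\sup_{s\in\mathbb R^K}|\hat P_m(s|x)-P(s|x)|$ satisfies*
$$\frac{\alpha(x)}2\le\liminf_md_m(x)\le\limsup_md_m(x)\le K\alpha(x).$$
*In particular, $d_m(x)\to0$ if and only if $\alpha(x)=0$.*

**Remark 11** *We have $\alpha=0$ almost everywhere when the conditional marginals have atoms only in a fixed countable set. This covers Example 1, countable chains and censoring at fixed levels. In Example 2, $\alpha=1$ when the marginals of $\pi$ have no atoms, so uniform convergence fails although i. and ii. hold under the hypotheses of the theorem.*

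Continuity leads to a special case of (b).

**Proposition 12** *Suppose Condition 3 holds, $r_m\to0$, $E$ is closed, and $P(s|\cdot)$ is continuous on $E$ for every $s\in\mathbb R^K$. Then Conditions 4 and 8 hold, and $\alpha=0$ $\pi$-almost everywhere.*

**Example 13** *On $E=[-1,1]$, let $P(x,\cdot)$ be the equal mixture of the uniform laws on $[-1,1]$ and on $[-|x|,0]$, the latter being a point mass when $x=0$. This is an aperiodic HRMC, and $P(s|\cdot)$ is continuous for every $s$. Invariance gives $\pi\{0\}=\pi\{0\}/2$, so $\pi\{0\}=0$ and $\alpha(0)=1/2$. The lower bound in iii. is proved below at every point of $E_0$. Hence $\liminf_md_m(0)\ge1/4$ a.s.*

### 2.3 Sharpness of the Conditions

The next two results are stated on the line. They carry over to $\mathbb R^K$ by placing the chain on a coordinate axis.

**Theorem 14** *Let $r_m$ be nonincreasing with $r_m\to0$ and $\sup_jD_j=\infty$. There is an aperiodic, positive recurrent HRMC on $[0,1)$, with Lebesgue transition densities and $\pi$ equivalent to Lebesgue measure, such that for every $x\in(0,1)\setminus\{1/2\}$,*
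$$\Pr\big(\hat P_m(1/2|x)\to P(1/2|x)\big)=0.$$

Thus, for nonincreasing radii tending to zero, Condition 6 is necessary and sufficient for conclusion ii. to hold for all chains satisfying Conditions 3 and 4.

**Theorem 15** *Let $\hat p_n(x)=\hat p_n(x;X_0,\dots,X_n)$, $n\ge1$, be any jointly measurable estimators with values in $[0,1]$. There are an aperiodic HRMC on a Borel subset of $[0,1)$, with Lebesgue transition densities, and an initial distribution, such that $\hat p_n(x)$ fails to converge in probability to $P(1/2|x)$ for all $x$ in a set of positive $\pi$ measure.*

**Remark 16** *At time $n$ one can compute $\hat P_{m(n)}$, where $m(n)$ is the largest $m$ with $T_{B_m}(m)<n$. For $x\in E_0$, $m(n)\to\infty$ a.s. So Theorem 15 also shows that Condition 4 cannot be deleted from Theorem 10(a), whatever the radii.*

## 3 Applications

### 3.1 Ordinary Nearest Neighbors in a Sample of Fixed Size

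Suppose $X_1,\dots,X_{n+1}$ are observed. Let $k_n(x)$ be the largest $k\le n$ such that $B(x,r_k)$ contains at least $k$ of $X_1,\dots,X_n$, or $1$ if there is no such $k$. Select the $k_n(x)$ points among these that are nearest to $x$, breaking ties in favor of earlier times. Let $\tilde P_n(x,\cdot)$ be the empirical distribution of their successors. Kulkarni et al. (2002) used data dependent choices of a similar kind for continuous regression functions.

**Corollary 17** *Suppose Condition 3 and (a) hold, and $r_m/r_{m+1}$ is bounded. Then the conclusions of Theorem 10 hold for $\tilde P_n$ as $n\to\infty$.*

For example, $r_m=cm^{-\gamma}$ works for every HRMC with locally finite invariant measure. The rate of recurrence need not be known, or even exist.

### 3.2 Conditional Minimum Estimators

**Corollary 18** *Suppose Conditions 3, 4 and 6 hold. Let $\mathfrak F$ be an equicontinuous family on $E$ with finite envelope $F:=\sup_{f\in\mathfrak F}|f|$, and let $PF$ be locally integrable. Then, for $\pi$-almost every $x$,*
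$$\sup_{f\in\mathfrak F}|\hat P_mf(x)-Pf(x)|\xrightarrow{a.s.}0.$$
*If $\mathfrak F$ is a metric space and $f_0(x)$ satisfies $\inf_{f\notin G}Pf(x)>Pf_0(x)$ for every neighborhood $G$ of $f_0(x)$, then any minimizers of $\hat P_mf(x)$ converge a.s. to $f_0(x)$.*

For $K=1$, unique conditional quantiles are estimated consistently by Theorem 10 ii., with no moment condition.

## 4 Discussion

The restriction on the radii is caused by clustering. A chain that enters a small ball may occasionally stay long enough to supply all $m$ neighbors. At one scale this is unlikely, but rapidly shrinking radii provide many independent opportunities. Petite neighborhoods make long clusters exponentially rare, which is why case (b) needs no restriction.

Our results are pointwise in $x$ and give no rates. They do not address sequential forecasting, where the conditioning point moves with the chain. Theorems 14 and 15 concern consistency over a class of chains, and an individual chain may behave well without Conditions 4 and 6.

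## A Proofs

### A.1 Proof of Theorem 10

We use the regeneration construction of Athreya, Ney and Nummelin (see Asmussen, 2003, Section VII.3). By Meyn and Tweedie (1993, Theorem 5.2.2), there are a set $C$ with $\pi(C)>0$, an integer $q\ge1$, a number $\delta>0$ and a probability $\nu$ such that $P^q(z,\cdot)\ge\delta\nu$ on $C$.

Start a trial at the first visit to $C$, and thereafter at the first visit to $C$ at least $q$ steps after the previous trial started. A trial started at $\tau$ ends at $\tau+q$. An auxiliary coin then declares it a success with probability $\delta\,[d\nu/dP^q(X_\tau,\cdot)](X_{\tau+q})$. Given the past up to $\tau$, the trial succeeds with probability $\delta$, and on success $X_{\tau+q}$ has law $\nu$.

Let $\sigma_0<\sigma_1<\dots$ be the ends of the successful trials. They are stopping times of a filtration in which $X$ is still Markov with kernel $P$. The construction has two standard properties.

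1. The blocks $(X_i:\sigma_{l-1}\le i\le\sigma_l)$, $l\ge1$, are identically distributed and one-dependent. Their joint law does not depend on the initial distribution. In particular, the odd blocks are iid, and so are the even ones.
2. After rescaling $\pi$, $\mathbb E\sum_{\sigma_0\le i<\sigma_1}I\{X_i\in A\}=\pi(A)$ for all Borel $A$.

Fix an open set $U$ and a real Borel function $g\ge0$ with $\int_U(1+Pg)\,d\pi<\infty$. Put $\mu:=\pi(\cdot\cap U)$ and
$$\xi^g_l(A):=\sum_{\sigma_{l-1}\le i<\sigma_l}I\{X_i\in A\cap U\}\,g(X_{i+1}),\qquad S^g_t:=\sum_{l=1}^t\xi^g_l.$$
By the Markov property,
$$\mathbb E\xi^g_l(A)=\int_APg\,d\mu.\tag{1}$$
Fix an integer $a\ge0$, let $I_m:=[2^{-a}r_m,2^ar_m]$, and define, for $x\in U\cap E_0$,
$$\Delta^g_m(x):=\frac1m\sup_{r\in I_m}\ \max_{0\le t\le2m/\mu(B(x,r))}\big|S^g_t(B(x,r))-t\,\mu(B(x,r))\,Pg(x)\big|.$$

The approximation error is handled by the differentiation theorem (Mattila, 1995, Corollary 2.14): if $h\in L_1(\mu)$, the $\mu$-average of $h$ over $B(x,r)$ tends to $h(x)$ as $r\to0$, for $\mu$-almost every $x$.

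For the estimation error we truncate along geometric blocks of indices, as in Etemadi (1981) and Walk (2008). Truncating the total mass of $\xi^g_l$ would cost a logarithmic moment, so we truncate only its mass in the ball. The next lemma makes this possible. At a single scale, its proof is the covering argument of Devroye and Wagner (1980). The point here is the sum over scales. Write $n_j:=2^j$ and $\phi(u):=\min(u,1)^2$.

**Lemma 19** *Let $\mu$ and $\xi$ be finite measures on $\mathbb R^K$, and let $(\rho_j)$ be a nonincreasing sequence of integer powers of $2$. There is a constant $c_K$, depending only on $K$, such that*
$$\sum_{j\ge0}\int\frac{n_j\,\phi\big(\xi(B(x,2\rho_j))/n_j\big)}{\mu(B(x,\rho_j))}\,\mu(dx)\le c_K\,\xi(\mathbb R^K).$$

**Proof.** Let $\mathcal Q_j$ be the grid of half-open cubes of side $\rho_j/\sqrt K$ with a vertex at the origin. These grids are nested. Write $Q'\sim Q$ if two cubes of $\mathcal Q_j$ are at distance at most $2\rho_j$. Each cube is related to $N$ cubes, where $N$ depends only on $K$.

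For $x\in Q$ we have $Q\subseteq B(x,\rho_j)$ and $B(x,2\rho_j)\subseteq\bigcup_{Q'\sim Q}Q'$. The first inclusion gives $\int_Q\mu(dx)/\mu(B(x,\rho_j))\le1$. Also $\phi(u_1+\dots+u_N)\le N\sum_k\phi(u_k)$. Hence the $j$-th term is at most
$$N^2\sum_{Q\in\mathcal Q_j}n_j\,\phi(\xi(Q)/n_j)=N^2\int\min\{u_j(z),1/u_j(z)\}\,\xi(dz),$$
where $u_j(z):=\xi(Q_j(z))/n_j$ and $Q_j(z)$ is the cube of $\mathcal Q_j$ containing $z$.

Since the grids are nested, $u_{j+1}(z)\le u_j(z)/2$. So the terms $\min\{u_j,1/u_j\}$ with $u_j>1$ sum to at most $2$, and so do those with $u_j\le1$. Take $c_K=4N^2$. ■

**Lemma 20** *Let $Y_1,Y_2,\dots$ be identically distributed, one-dependent random functions on $[0,b]$ that are bounded, nonnegative, nondecreasing and right continuous. For a universal constant $c$,*
$$\mathbb E\max_{t\le N}\sup_{r\le b}\Big|\sum_{l\le t}\big(Y_l(r)-\mathbb EY_l(r)\big)\Big|^2\le cN\,\mathbb EY_1(b)^2.$$

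**Proof.** Separating odd and even $l$, we may assume independence. By right continuity, $r$ may be restricted to a countable set. By Doob's inequality it suffices to consider $t=N$.

The evaluation maps $y\mapsto y(r)$ have envelope $y(b)$. For a probability $Q$ on such functions, put $V(r):=\int y(r)^2dQ$. Monotonicity gives $\int(y(r)-y(r'))^2dQ\le|V(r)-V(r')|$. So the $L_2(Q)$ covering number at radius $\epsilon V(b)^{1/2}$ is at most $1+\epsilon^{-2}$, and the uniform entropy integral $J$ is bounded by a universal constant.

Theorem 2.14.1 in van der Vaart and Wellner (1996) bounds the $L_2$ norm of the supremum of a centered iid sum by a universal multiple of $J\sqrt N$ times the $L_2$ norm of the envelope. This is the claim. ■

**Lemma 21** *Under Conditions 3 and 6, $\Delta^g_m(x)\to0$ a.s. for $\mu$-almost every $x$.*

**Proof.** We drop the superscript $g$. For $d\le\sup_jD_j$, let $\ell_{j,d}$ be the $d$-th largest value of $\lfloor\log_2r_m\rfloor$ on $n_j\le m<2n_j$, or the smallest value if $d>D_j$. It is nonincreasing in $j$, because the radii are nonincreasing. For $m$ in this range, every $r\in I_m$ lies in $[\rho_j,2\rho_j)$ for one of the finitely many sequences $\rho_j=2^{\ell_{j,d}+e}$, $|e|\le a$. It therefore suffices to prove, for one such sequence, that
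$$W_j(x):=\frac1{n_j}\sup_{\rho_j\le r<2\rho_j}\ \max_{t\le4n_j/\mu(B(x,r))}\big|S_t(B(x,r))-t\,\mu(B(x,r))Pg(x)\big|\to0.$$

Put $N_j:=\lfloor4n_j/\mu(B(x,\rho_j))\rfloor$ and $Y_l(r):=\min\{\xi_l(B(x,r)),n_j\}$ for $r\le2\rho_j$. For $\epsilon>0$, let $\Omega_j(x)$ be the event that $\xi_l(B(x,2\rho_j))>n_j$ for some $l\le N_j$, or that
$$\max_{t\le N_j}\sup_{r\le2\rho_j}\Big|\sum_{l\le t}\big(Y_l(r)-\mathbb EY_l(r)\big)\Big|>\epsilon n_j.$$
By the union bound and Lemma 20,
$$\Pr(\Omega_j(x))\le(1+c\epsilon^{-2})\,N_j\,\mathbb E\phi\big(\xi_1(B(x,2\rho_j))/n_j\big).$$
Let $Z:=\xi_1(\mathbb R^K)$, which is integrable by (1). Applying Lemma 19 to each realization of $\xi_1$ gives
$$\int\sum_j\Pr(\Omega_j(x))\,\mu(dx)\le4(1+c\epsilon^{-2})\,c_K\,\mathbb EZ<\infty.$$
Thus, for $\mu$-almost every $x$, a.s. only finitely many $\Omega_j(x)$ occur.

It remains to control the centering. For an integer $M$, the measure $\mathbb E[\xi_1(\cdot)I\{Z>M\}]$ has a $\mu$-density $h_M$. These densities decrease in $M$, and $\int h_Md\mu=\mathbb E[ZI\{Z>M\}]\to0$. So $h_M\to0$ $\mu$-almost everywhere. For $n_j\ge M$ and $B=B(x,r)$,
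$$0\le\mathbb E\xi_1(B)-\mathbb EY_1(r)\le\int_Bh_M\,d\mu.$$
Outside $\Omega_j(x)$ we have $S_t(B)=\sum_{l\le t}Y_l(r)$ for all $t$ and $r$ in the definition of $W_j$. Therefore, by (1),
$$W_j(x)\le\epsilon+4\sup_{r<2\rho_j}\Big\{\frac{\int_Bh_M\,d\mu}{\mu(B)}+\Big|\frac{\int_BPg\,d\mu}{\mu(B)}-Pg(x)\Big|\Big\}.$$
By differentiation, $\limsup_jW_j(x)\le\epsilon+4h_M(x)$ a.s. for $\mu$-almost every $x$. Let $M\to\infty$ and $\epsilon\to0$ along sequences. ■

**Lemma 22** *Suppose Condition 3 holds, $U$ is open and $U\cap E_0$ is petite. Then $\pi(U)<\infty$. If also $0\le g\le1$, $r_m\to0$ and $a=0$, then $\Delta^g_m(x)\to0$ a.s. for $\mu$-almost every $x$.*

**Proof.** Take $(a_n)$ and $\psi$ from the definition of a petite set. By recurrence, there is $k\ge q$ with $2p:=\psi P^k(C)>0$. Choose $N'$ with $\sum_{n>N'}a_n\le p$, and put $N:=N'+k$. Then $\sum_{n\le N'}a_nP^{n+k}(z,C)\ge p$ on $U\cap E_0$.

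So, after a visit to $U\cap E_0$ at time $i$, the chain is in $C$ at some time in $[i+q,i+N]$ with conditional probability at least $p$. In that case a trial starts in $(i,i+N]$. Hence the current block ends by time $i+N+q$ with conditional probability at least $p\delta$. By property 2, the blocks a.s. stay in $E_0$. It follows that $Z:=\xi^1_1(\mathbb R^K)$ satisfies $\Pr(Z>n(N+q))\le(1-p\delta)^n$. Thus $Z$ has all moments, and $\pi(U)=\mathbb EZ<\infty$.

The measure $\kappa:=\mathbb E[Z^3\xi^1_1(\cdot)]$ is finite and absolutely continuous with respect to $\mu$. By differentiation, $\kappa(B_m)=O(\mu(B_m))$ for $\mu$-almost every $x$. The second and fourth moments of $\xi^g_1(B_m)$ are at most $\kappa(B_m)$.

Let $t_m:=\lfloor2m/\mu(B_m)\rfloor$, so that $t_m\kappa(B_m)=O(m)$. Separating odd and even blocks and using Doob's inequality, for a universal constant $c'$,
$$\mathbb E\max_{t\le t_m}\big|S^g_t(B_m)-\mathbb ES^g_t(B_m)\big|^4\le c'\big\{t_m\kappa(B_m)+(t_m\kappa(B_m))^2\big\}=O(m^2).$$
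By the Borel–Cantelli lemma, the maximal deviation is $o(m)$ a.s. Differentiation of (1) completes the proof. ■

We now pass from blocks to visits.

**Lemma 23** *Let $x\in U\cap E_0$, $Pg(x)<\infty$ and $r_m\to0$. Almost surely on the event that $\Delta^1_m(x)\to0$ and $\Delta^g_m(x)\to0$,*
$$\frac1m\sup_{r\in I_m}\max_{k\le m}\Big|\sum_{i=1}^k\big[g\big(X_{T_{B(x,r)}(i)+1}\big)-Pg(x)\big]\Big|\to0.\tag{2}$$

**Proof.** Take $m$ so large that $B:=B(x,r)\subseteq U$ for all $r\in I_m$. Fix such an $r$ and $1\le k\le m$. Put $b:=\mu(B)\le\mu(U)$ and $\Sigma:=\sum_{i\le k}g(X_{T_B(i)+1})$. Let $t$ be the number of $l\ge1$ with $\sigma_l\le T_B(k)$, and let $V:=\sum_{i<\sigma_0}(1+g(X_{i+1}))<\infty$. Then
$$S^1_t(B)\le k\le S^1_{t+1}(B)+V,\qquad S^g_t(B)\le\Sigma\le S^g_{t+1}(B)+V.$$
With $t^*:=\lfloor2m/b\rfloor$, we have $S^1_{t^*}(B)\ge2m-\mu(U)-m\Delta^1_m(x)>m$ for large $m$, uniformly in $r$. So $t+1\le t^*$, and therefore
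$$|k-tb|\le m\Delta^1_m(x)+\mu(U)+V,\qquad|\Sigma-tbPg(x)|\le m\Delta^g_m(x)+\mu(U)Pg(x)+V.$$
Hence $\Sigma-kPg(x)=o(m)$, uniformly in $r$ and $k$. ■

**Proof of Theorem 10.** In case (a), $\pi$-almost all of $E$ is covered by countably many open sets $U$ with $\int_U(1+P|f|)\,d\pi<\infty$. On each of them, apply Lemma 21 to $g=1,f^+,f^-$, and then apply Lemma 23. This gives (2) with $f$ in place of $g$, and in particular i. In case (b), rescale $f$ and use Lemma 22 instead. The exceptional set of $x$ depends only on the law of the blocks, so it does not depend on the initial distribution.

By sigma finiteness, only countably many coordinate hyperplanes have positive $\pi$ measure. Let $S$ consist of their levels together with the rationals. Let $\mathcal R$ be the countable family of products of sets of the form $\emptyset$, $\mathbb R$, $(-\infty,u]$ or $(-\infty,u)$, with $u\in S$. By i., for $\pi$-almost every $x$, a.s. $\hat P_m(x,R)\to P(x,R)$ for all $R\in\mathcal R$. Since $S$ is dense, this proves ii.

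For the upper bound in iii., fix such an $x$ and $\epsilon>0$. Every atom larger than $\alpha(x)$ of a marginal of $P(x,\cdot)$ lies in $S$. Hence there is a finite set $S_0\subset S$ such that each component of $\mathbb R\setminus S_0$ has mass at most $\alpha(x)+\epsilon$ under each marginal. To obtain it, first include the finitely many atoms larger than $\alpha(x)+\epsilon/2$, and then add a sufficiently fine and wide rational grid.

Every set $\{y:y\le s\}$ then lies between two sets $R\subseteq R'$ from a fixed finite subfamily of $\mathcal R$, with $P(x,R'\setminus R)\le K(\alpha(x)+\epsilon)$. Thus $\limsup_md_m(x)\le K(\alpha(x)+\epsilon)$.

For the lower bound, let $x$ be any point of $E_0$, and let $H$ be a coordinate hyperplane with $\pi(H)=0$. By property 2, the chain a.s. never visits $H$ from time $\sigma_0$ on, so $\hat P_m(x,H)\to0$. The mass of $H$ is a jump of a marginal distribution function, whence $|\hat P_m(x,H)-P(x,H)|\le2d_m(x)$. Take a sequence of such $H$ with $P(x,H)\to\alpha(x)$. ■

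### A.2 Proof of Proposition 12

Pointwise convergence of distribution functions implies weak convergence, so $P$ is weakly Feller. The set $E_0$ is closed. The function $P(\cdot,E_0)$ is upper semicontinuous and equals one $\pi$-almost everywhere, hence on all of $E_0$. So the chain restricts to the locally compact space $E_0$, where $\pi$ has full support.

For an irreducible Feller chain whose maximal irreducibility measure has support with nonempty interior, compact sets are petite (Meyn and Tweedie, 1993, Proposition 6.2.8). This gives Condition 8, and Lemma 22 gives Condition 4.

For the last claim, consider the first coordinate. Fix $w\in\mathbb Q^{K-1}$ and $v\in\mathbb Q$, and put $F_z(u):=P((u,w)|z)$. Let $D$ be the set of $z$ for which $F_z(u-)<v<F_z(u)$ for some $u$. This $u=u(z)$ is unique.

If $x\in D$, continuity gives $F_z(u(x))>v$ for all $z$ near $x$. Hence $u(z)\le u(x)$ for all $z\in D$ near $x$. Each value of $u(\cdot)$ is thus its maximum over the intersection of $D$ with some rational ball, so its range is countable.

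Every hyperplane $\{y_1=u\}$ charged by some $P(z,\cdot)$ arises in this way for some $(w,v)$. The same argument applies to the other coordinates. So only countably many coordinate hyperplanes are charged by any $P(z,\cdot)$. For each of them with $\pi(H)=0$, invariance gives $P(x,H)=0$ for $\pi$-almost every $x$. ■

### A.3 Proof of Theorem 14

Let $\lambda$ be Lebesgue measure on $[0,1)$. Choose $j_1<j_2<\dots$ with $D_{j_i}\ge3\cdot8^i$, and in this proof write $n_i:=2^{j_i}$. Then $n_i\ge D_{j_i}$, so $2^{-i}n_i$ is an integer. Choose a power of two $\delta_i\le\min\{1/2,r_{2n_i}/16\}$. Divide $[0,1)$ into grid intervals of length $\delta_i$, and let $A_i$ consist of the leftmost fraction $2^{-i}/n_i$ of each.

The *cells of level $i$* are the intersections, of positive measure, of these grid intervals with $A_i\setminus\bigcup_{l>i}A_l$. Cells are disjoint, and each lies in $[0,1/2)$ or in $[1/2,1)$. Since $\sum_i\lambda(A_i)<\infty$, almost every point of $A_i$ lies in a cell of level at least $i$. Put $w=n_i$ on the cells of level $i$ and $w=1$ elsewhere. Define
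$$P(z,\cdot):=\frac1{w(z)}\lambda+\Big(1-\frac1{w(z)}\Big)\lambda(\cdot\,|\text{ cell of }z),$$
the second term being absent outside the cells.

The chain draws afresh from $\lambda$ infinitely often, so it is Harris recurrent. It is aperiodic, and $w\,d\lambda$ is invariant with total mass at most $1+\sum_i2^{-i}=2$.

The fresh draws cut the path into sojourns. Apart from the initial sojourn, their last states $V_l$ and lengths $G_l$ form iid pairs. Here $V_l$ has law $\lambda$, and $\Pr(G_l\ge k|V_l)=(1-1/w(V_l))^{k-1}$.

Fix $x\in(0,1/2)$ and take $i$ so large that $B(x,r_{n_i})\subset(0,1/2)$. Write $n:=n_i$. Among the radii $r_m$ with $n\le m<2n$, choose $8^i$ values $s_1>s_2>\dots$ with $s_{k+1}\le s_k/4$. Let $H_k$ be the event that at least one of the first $2^{-i}n$ pairs with $V_l\in B(x,s_k)$ satisfies
$$V_l\in A_i\cap(x+s_k/4,\,x+s_k/2]\quad\text{and}\quad G_l\ge2n.$$

The interval in this display contains at least $s_k/(8\delta_i)$ grid intervals, and $(1-1/n)^{2n}\ge1/16$. So each of these pairs qualifies with probability at least $2^{-i}/(256n)$. Hence $\Pr(H_k^c)\le\exp(-4^{-i}/256)$.

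The events $H_k$ are independent. Indeed, $H_k$ is determined by the sequence of pairs after replacing those with $V_l\in B(x,s_{k+1})$ by a blank symbol. The later events are determined by the subsequence of the replaced pairs. For an iid sequence these two objects are independent.

Thus no $H_k$ occurs with probability at most $\exp(-2^i/256)$, which is summable in $i$. Almost surely, some $H_k$ occurs for every large $i$.

Suppose $H_k$ occurs and $s_k=r_m$, where $n\le m<2n$. The qualifying sojourn stays in a cell of diameter at most $s_k/16$, hence in $B_m$, and it lasts more than $m$ steps. So the first $m$ visits to $B_m$ occur by the end of that sojourn. At most $2^{-i}n+1$ of them end a sojourn. Each of the others is followed by a state in the same cell, hence in $[0,1/2)$. Therefore
$$\hat P_m(1/2|x)\ge1-2^{-i}-1/n_i.$$
It follows that $\limsup_m\hat P_m(1/2|x)=1$ a.s., whereas $P(1/2|x)=1-1/(2w(x))<1$.

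For $x\in(1/2,1)$, the same argument gives $\liminf_m\hat P_m(1/2|x)=0$ a.s., whereas $P(1/2|x)=1/(2w(x))>0$. ■

### A.4 Proof of Theorem 15

The proof is a diagonal argument of the kind used by Nobel (1999). It also uses a randomization, in the spirit of Devroye and Györfi (1990), that makes a very small set look like the whole interval.

Put $e_n:=\int_0^1|\hat p_n(x)-1/2|\,dx$. We may assume that the iid chain with law $\lambda$ is not already a counterexample. Then $e_n\to0$ in $\lambda^{\mathbb N}$-probability.

Given numbers $\eta_i$ and laws $Q_i$, define a *ladder process* as follows. A level chain starts at $0$. From level $i$ it stays put with probability $1-\eta_i$, and it jumps to each of $0$ and $i+1$ with probability $\eta_i/2$. Given the levels, the observations are independent, with law $Q_i$ at level $i$.

We choose the parameters in stages. Start with $n_0=0$, $\eta_0=1/2$, $C_0=[0,1/2)$, and $Q^0_0$ uniform on $C_0$.

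At stage $k\ge1$, we have numbers $\eta_i>0$ and absolutely continuous laws $Q^{k-1}_i$, for $i<k$. Let $\mathbb P^Q_k$ be the law of the observations when these are used below level $k$, and level $k$ is absorbing with law $Q$. Level $k$ is reached in finite time a.s., so $\mathbb P^\lambda_k\ll\lambda^{\mathbb N}$. We can therefore choose $n_k>n_{k-1}$ with $\mathbb E^\lambda_ke_{n_k}\le4^{-k}$.

Put $\eta_k:=4^{-k}/(n_k+1)$ and $M:=4^k(n_k+1)^2$. Choose $\theta\in(0,1)$ such that every set of Lebesgue measure at most $M\theta$ has $Q^{k-1}_i$ measure at most $\eta_k$, for all $i<k$. For iid uniform $u_1,\dots,u_M$, let $Q_u$ be the equal mixture of the uniform laws on the arcs $u_l+[0,\theta)$ modulo $1$.

Except with probability at most $4^{-k}$, $n_k+1$ draws from $Q_u$ use distinct mixture components. In that case, after averaging over $u$, they are iid with law $\lambda$. So some $u$ satisfies
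$$\mathbb E^{Q_u}_ke_{n_k}\le2\cdot4^{-k}.$$
Fix this $u$ and let $C_k$ be the union of its arcs. Put $Q^k_k:=Q_u$ and $Q^k_i:=Q^{k-1}_i(\cdot|C_k^c)$ for $i<k$. This changes each earlier law by at most $\eta_k$ in total variation.

As $k\to\infty$, $Q^k_i$ converges in total variation to an absolutely continuous law $Q_i$ carried by $A_i:=C_i\setminus\bigcup_{l>i}C_l$. The sets $A_i$ are disjoint. Hence the ladder process with parameters $(\eta_i,Q_i)$ is a Markov chain on $\bigcup_iA_i$, with initial law $Q_0$ and
$$P(z,\cdot)=(1-\eta_i)Q_i+\tfrac12\eta_i(Q_0+Q_{i+1}),\qquad z\in A_i.$$
Its level chain is irreducible, aperiodic and recurrent. So it is an aperiodic HRMC, and $\pi$ is a positive multiple of $Q_i$ on each $A_i$.

Up to time $n_k$, this chain can be coupled with $\mathbb P_k^{Q_k^k}$ with error probability at most
$$(n_k+1)\Big(\eta_k+\sum_{l\ge k}\eta_l\Big)\le3\cdot4^{-k}.$$
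Hence $\mathbb Ee_{n_k}\le5\cdot4^{-k}$. By Fubini's theorem, $\hat p_{n_k}(x)\to1/2$ a.s. for $\lambda$-almost every $x$, and so for $\pi$-almost every $x\in A_0$. But on $A_0$ we have $P(x,\cdot)=\frac34Q_0+\frac14Q_1$, so $P(1/2|x)\ge3/4$. ■

### A.5 Proof of Corollaries

**Proof of Corollary 17.** Choose $a$ with $r_m/r_{m+1}\le2^a$ for all $m$. As shown in the proof of Theorem 10, (2) holds for $f$ a.s., for $\pi$-almost every $x$. By recurrence, $k:=k_n(x)\to\infty$ a.s.

Let $R\le r_k$ be the distance from $x$ to its $k$-th nearest neighbor. By maximality of $k$, the ball $B(x,r_{k+1})$ contains at most $k$ sample points. If $R\le r_{k+1}$, the selected points are exactly the first $k$ visits to that ball, and (2) applies with $m=k$.

Otherwise, choose $r\in[r_{k+1},R)$ such that no sample point is at a distance in $(r,R)$ from $x$. Let $n'$ be the last selected time at distance $R$. The indicator that time $i$ is selected equals
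$$I\{i\le n,\,X_i\in B(x,r)\}+I\{i\le n',\,X_i\in B(x,R)\}-I\{i\le n',\,X_i\in B(x,r)\}.$$
Each term describes an initial run of at most $k$ visits to a ball with radius in $I_k$. Three applications of (2) give $\tilde P_nf(x)\to Pf(x)$. Conclusions ii. and iii. follow as in Theorem 10. ■

**Proof of Corollary 18.** For an integer $b\ge1$, truncate each $f\in\mathfrak F$ at $\pm b$. The truncated family is uniformly bounded and equicontinuous. Weak convergence on a separable metric space is uniform over such a family (Dudley, 2002, Corollary 11.3.4), so Theorem 10 ii. handles it.

The remainders are bounded by the Borel function $(F-b)^+$. By Theorem 10 i., for $\pi$-almost every $x$, a.s. for all $b$,
$$\limsup_m\sup_{f\in\mathfrak F}|\hat P_mf(x)-Pf(x)|\le2P(F-b)^+(x).$$
The right side tends to zero as $b\to\infty$.

Finally, a minimizer of $\hat P_mf(x)$ lies in $G$ as soon as the uniform error is less than half of $\inf_{f\notin G}Pf(x)-Pf_0(x)$. ■
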